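# Parameter estimation in any norm with i.i.d. errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear estimation problems whose data depend affinely on $q$ independent and identically distributed errors. Each error has fixed dimension $s$, and only its mean and covariance are known. The residual is measured in an arbitrary norm, given by an evaluation oracle. Although the admissible joint distributions form a nonconvex set, we show that the worst-case expected residual can be minimized within any fixed factor $1+\eta$ in randomized polynomial time. The dependence on $q$ is $q^{O(\eta^{-s/2})}$, and this order of exponent is optimal in the oracle model. For centered scalar errors, the underlying reduction to finitely many distributions extends to every family of laws with bounded first absolute moment. For the worst-case residual at risk, at any fixed risk level $\epsilon<1/2$, we give a randomized polynomial-time approximation whose factor tends to $2$ as $\epsilon\to0$. Every factor below $2\sqrt{1-\epsilon}$ requires exponentially many oracle calls.

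*Keywords:* Random uncertainty; Independent errors; Distributionally robust optimization; Value at risk; Approximation schemes

## 1. Introduction

A linear model is commonly fitted by choosing $\theta\in\mathbb R^n$ to make a residual $\|A\theta-b\|$ small. The norm reflects the application: $\ell_2$ for least squares, $\ell_1$ when outliers are expected, $\ell_\infty$ for peak errors, or a matrix norm when the residual has matrix structure. If $A$ and $b$ contain random errors, the residual is random too. Two natural criteria are then its expectation and its *residual at risk*, the level that it exceeds with probability at most $\epsilon$.

Calafiore, Topcu and El Ghaoui [5] minimize both criteria in the worst case over all joint error distributions with given mean and covariance. They obtain exact convex programs for the $\ell_2$ norm and upper bounds for the $\ell_1$ norm. Their model allows any dependence among uncorrelated errors. Frequently, however, the errors are independent readings of one noise source, as in the identification example of [5]. Discarding this information can inflate either criterion by an arbitrarily large factor (Section 5).

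The information is difficult to use, because i.i.d. distributions do not form a convex set. With $q$ errors, an expectation is a polynomial of degree $q$ in the unknown law, so the duality behind [5] and much of distributionally robust optimization [12] does not apply. When the independent errors may have different laws, Hoeffding [9] reduced the problem to laws with few atoms; see also [15]. The resulting program is still nonconvex. For a common law, Hoeffding and Shrikhande [10] obtained a reduction of this kind for sums of two variables. Later computational methods give safe bounds [14], local solutions [7], or sequences of convex relaxations [11]. To our knowledge, no method was known that reaches a prescribed global accuracy in time polynomial in $q$.

We give such a method for every norm. The errors are i.i.d. vectors of fixed dimension $s$, and the results are as follows.

1. One explicit list of $(q/\eta)^{O(\eta^{-s/2})}$ laws determines the worst-case expected residual to relative accuracy $\eta$, for all norms, data and parameters at once. This yields a randomized polynomial-time approximation scheme (Theorem 1 and Corollary 1).
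2. If the norm is accessible only through evaluations, then $q^{\Omega(\eta^{-s/2})}$ evaluations are necessary for small fixed $\eta$ and large $q$, even with one parameter (Theorem 2).
3. For centered scalar errors, the variance constraint can be replaced by any family of laws with bounded first absolute moment. The family enters only through one scale factor for each law on a list (Theorem 3).
4. For $\epsilon<1/2$, the residual at risk can be minimized within a factor independent of the norm and of the size of the problem. The best factor attainable with polynomially many evaluations tends to exactly $2$ as $\epsilon\to0$ (Theorems 4 and 5).

The lower bounds use specially constructed norms and make no claim about $\ell_1$ or $\ell_2$.

Several ingredients come from other areas. Our lists are related to the polynomial-size nets of sorted vectors used for symmetric norms in [1], and their construction uses [4,6]. Hiding a modification of a Euclidean ball is a standard device for oracle lower bounds [3]. Conditional value at risk is a familiar convex substitute for a quantile [14,16], and it is exact for quadratic losses in the model with arbitrary dependence [19]. The constant $2$ in Theorem 5 originates in the failure of the triangle inequality for the weak $\ell_2$ quasi-norm; compare [2].

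Section 2 states the problems and two preliminary lemmas. Sections 3 and 4 treat the expected residual and the residual at risk. Section 5 gives examples, and Section 6 concludes. Appendix A constructs the list, and Appendix B states the main results that we quote.

*Notation.* We write $X\sim(0,I)$ if $X$ has mean zero and covariance matrix $\operatorname{var}X=I$. We call $X$ *admissible* if it has mean zero and $\operatorname{var}X\preceq I$. The squared Wasserstein distance $W_2^2(\mu,\nu)$ is the minimum of $\mathrm E\|X-Y\|_2^2$ over pairs with marginal laws $\mu,\nu$. The letters $C,c$ denote positive constants that depend only on $s$ and may change between occurrences. We set $t_+=\max\{t,0\}$.

## 2. Problem setup and preliminaries

Let $A(\delta)\in\mathbb R^{m,n}$ and $b(\delta)\in\mathbb R^m$ be affine in $\delta=(\delta_1,\dots,\delta_q)$, where $\delta_i\in\mathbb R^s$. Then

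$$A(\delta)\theta-b(\delta)=v(\theta)+\sum_{i=1}^qV_i(\theta)\delta_i,$$

with $v(\theta)\in\mathbb R^m$ and $V_i(\theta)\in\mathbb R^{m,s}$ affine in $\theta$. We omit $\theta$ when it is fixed. For a random vector $X\in\mathbb R^s$ with independent copies $X_1,\dots,X_q$, put

$$S_X\doteq\sum_{i=1}^qV_iX_i,\qquad R_X\doteq\|v+S_X\|.$$

When several random vectors are defined jointly, we take independent copies of the whole tuple. In particular, $S_{X+Y}=S_X+S_Y$.

**Remark 1** (*Normalization*). A known mean and covariance can be absorbed into the data, as can known scale factors for individual errors. We therefore take the common law to have mean zero and identity covariance. ◁

For an integrable random variable $R\ge0$, let $\mathrm{VaR}_\epsilon(R)\doteq\min\{\gamma\ge0:\mathrm{Prob}\{R>\gamma\}\le\epsilon\}$.

**Problem 1** (*Worst-case expected residual*). Minimize over $\theta\in\mathbb R^n$

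$$\psi(\theta)\doteq\sup_{X\sim(0,I)}\mathrm E R_X.$$

**Problem 2** (*Guaranteed residual at risk*). Given $\epsilon\in(0,1)$, minimize over $\theta\in\mathbb R^n$

$$\gamma_\epsilon(\theta)\doteq\sup_{X\sim(0,I)}\mathrm{VaR}_\epsilon(R_X).$$

An algorithm receives the data and a number $M\ge1$ such that $\|x\|_2/M\le\|x\|\le M\|x\|_2$. It may evaluate the norm at any point. Its cost is the number of evaluations, arithmetic operations and random draws.

We treat both problems through the conditional value at risk [16],

$$\mathrm{CVaR}_\epsilon(R)\doteq\min_{\alpha\ge0}\Big\{\alpha+\frac1\epsilon\mathrm E(R-\alpha)_+\Big\}=\frac1\epsilon\int_0^\epsilon\mathrm{VaR}_u(R)\,du,\qquad 0<\epsilon\le1. \tag{1}$$

This functional is monotone, subadditive and positively homogeneous. It dominates $\mathrm{VaR}_\epsilon(R)$ and lies between $\mathrm ER$ and $\mathrm ER/\epsilon$. Define

$$\psi_\epsilon(\theta)\doteq\sup_{X\sim(0,I)}\mathrm{CVaR}_\epsilon(R_X).$$

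This is a finite convex function of $\theta$, and $\psi=\psi_1\le\psi_\epsilon$.

**Lemma 1.** *The following statements hold for every $\theta$.*

*(a) The suprema defining $\psi_\epsilon$ and $\gamma_\epsilon$ are unchanged if they range over all admissible $X$.*

*(b) We have $\|v\|\le\psi$, and $\|V_ix\|\le\psi\|x\|_2$ for all $i$ and $x$.*

*(c) If $t>0$ and $Z/t$ is admissible, then $\mathrm{CVaR}_\epsilon(\|S_Z\|)\le2t\psi_\epsilon$. If also $t\ge1$, then $\mathrm{CVaR}_\epsilon(R_Z)\le(2t-1)\psi_\epsilon$.* ◁

**Proof.** (a) Let $X$ be admissible. Add to it $\xi(I-\operatorname{var}X)^{1/2}\sigma/h$, where $\xi$ is Bernoulli with mean $h^2$, $\sigma$ is a vector of independent random signs, and $X,\xi,\sigma$ are independent. The new vector has covariance $I$. The residual changes with probability at most $qh^2$, and its mean absolute change tends to zero with $h$. Letting $h\to0$ proves the claim.

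(b) The first bound is Jensen's inequality. For a unit vector $x$, take $X=\sigma x$ with a scalar random sign $\sigma$. Then $X$ is admissible and $V_ix=\mathrm E\{\sigma_i(v+S_X)\}$, so $\|V_ix\|\le\mathrm ER_X\le\psi$.

(c) Apply (a) and (b) to the inequalities $\|S_Z\|\le tR_{Z/t}+t\|v\|$ and $R_Z\le tR_{Z/t}+(t-1)\|v\|$. □

The laws with mean zero and identity covariance have no finite $W_2$-nets of small radius, because variance can escape to infinity. The next lemma shows that a small preliminary change in $L_1$ removes this obstacle at polynomial cost.

**Lemma 2.** *Given $\lambda,\tau\in(0,1/2]$, one can construct a list $\mathcal L(\lambda,\tau)$ of finitely supported laws on $\mathbb R^s$ with the following properties.*

*(a) The length of the list and the cost of constructing it are at most $\lambda^{-C\tau^{-s}}$.*

*(b) Every $Y$ with law on the list satisfies $Y\sim(0,I)$ and $\|Y\|_2\le C/\lambda$.*

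*(c) Every $X\sim(0,I)$ can be defined jointly with some $\tilde X\sim(0,I)$ and some $Y$ with law on the list, so that*

$$\mathrm E\|X-\tilde X\|_2\le\lambda,\qquad \mathrm E\|\tilde X-Y\|_2^2\le\tau^2.\quad◁$$

The proof is in Appendix A. We write $Y\in\mathcal L$ when the law of $Y$ is on the list. In our applications $\lambda$ is proportional to $1/q$, whereas $\tau$, which appears in the exponent, does not depend on $q$.

## 3. Worst-case expected residual minimization

### 3.1. Reduction to a list of laws

We state the reduction for every $\psi_\epsilon$, since Section 4 needs it. Problem 1 is the case $\epsilon=1$.

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$. Put $\mathcal L=\mathcal L(\lambda,\tau)$ with $\lambda=\epsilon\eta/(4q)$ and $\tau=\sqrt\eta/2$. Then $|\mathcal L|\le(q/(\epsilon\eta))^{C\eta^{-s/2}}$. For every norm, all data and every $\theta$,*

$$(1-\eta)\psi_\epsilon(\theta)\le\max_{Y\in\mathcal L}\mathrm{CVaR}_\epsilon(R_Y)\le\psi_\epsilon(\theta).\quad◁ \tag{2}$$

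**Proof.** The size bound and the right inequality follow from Lemma 2(a,b). Fix $X\sim(0,I)$, and take $\tilde X,Y$ from Lemma 2(c). Lemma 1(b) gives

$$\mathrm{CVaR}_\epsilon(\|S_X-S_{\tilde X}\|)\le q\lambda\psi/\epsilon, \tag{3}$$

and the right side is at most $\eta\psi_\epsilon/4$.

Now reflect $Y$ through $\tilde X$, by setting $Z=2\tilde X-Y$. The parallelogram identity gives

$$\operatorname{var}Z=2\operatorname{var}\tilde X-\operatorname{var}Y+2\operatorname{var}(\tilde X-Y)\preceq(1+2\tau^2)I.$$

Thus $Z/(1+\tau^2)$ is admissible. By Lemma 1(c), $\mathrm{CVaR}_\epsilon(R_Z)\le(1+2\tau^2)\psi_\epsilon=(1+\eta/2)\psi_\epsilon$. Since $R_{\tilde X}\le(R_Y+R_Z)/2$, we obtain

$$\mathrm{CVaR}_\epsilon(R_X)\le\frac12\max_{Y\in\mathcal L}\mathrm{CVaR}_\epsilon(R_Y)+\frac{1+\eta}2\,\psi_\epsilon.$$

Taking the supremum over $X$ and rearranging proves (2). □

To turn the theorem into an estimator, draw for each $Y\in\mathcal L$ independent scenarios $\delta^{Y,1},\dots,\delta^{Y,N}$, each consisting of $q$ independent copies of $Y$. Then solve

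$$\begin{aligned}&\min_{\theta,\ \gamma,\ \alpha_Y\ge0}\ \gamma\\&\text{subject to: }\ \alpha_Y+\frac1{\epsilon N}\sum_{j=1}^N\big(\|A(\delta^{Y,j})\theta-b(\delta^{Y,j})\|-\alpha_Y\big)_+\le\gamma,\quad Y\in\mathcal L.\end{aligned} \tag{4}$$

This is a linear program for the $\ell_1$ and $\ell_\infty$ norms, and a second-order cone program for the $\ell_2$ norm.

**Corollary 1** (*Approximation scheme*). *Let $\epsilon\in(0,1]$ and $\eta,\beta\in(0,1/2]$. There is a randomized algorithm that, with probability at least $1-\beta$, returns $\hat\theta,\hat\gamma$ such that*

$$\psi_\epsilon(\hat\theta)\le\hat\gamma\le(1+\eta)\inf_\theta\psi_\epsilon(\theta).$$

*Its cost is $(q/(\epsilon\eta))^{C\eta^{-s/2}}$ times a polynomial in $m$, $n$, $\ln M$ and $\ln(1/\beta)$.* ◁

**Proof.** It suffices to obtain a factor $1+O(\eta)$ for $\eta\le1/4$. Extend $v,V_i$ to linear functions of $\bar\theta\in\mathbb R^{n+1}$, with the original problem at $\bar\theta=(\theta,1)$. Then $\psi_\epsilon$ is a seminorm of $\bar\theta$. By Lemmas 1(b) and 2(b),

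$$R_Y\le K\psi_\epsilon(\bar\theta),\qquad K\doteq1+Cq/\lambda.$$

The true and empirical conditional values at risk of $R_Y$ are therefore seminorms bounded by $K\psi_\epsilon$.

Fix $\bar\theta$ with $\psi_\epsilon(\bar\theta)=1$. By (1), these two quantities differ by at most $K/\epsilon$ times the uniform distance between the true and empirical distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], they differ by more than $\eta/2$ with probability at most $2\exp(-N\epsilon^2\eta^2/(2K^2))$.

Modulo the kernel of $\psi_\epsilon$, its unit sphere has an $\eta/(4K)$-net with at most $(9K/\eta)^{n+1}$ points. Choose

$$N=\left\lceil\frac{2K^2}{\epsilon^2\eta^2}\ln\frac{2|\mathcal L|(9K/\eta)^{n+1}}{\beta}\right\rceil.$$

Let $\hat\psi$ be the maximum over $Y$ of the empirical conditional values at risk, which is the function minimized in (4). A union bound and (2) show that, with probability at least $1-\beta$,

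$$(1-2\eta)\psi_\epsilon\le\hat\psi\le(1+\eta)\psi_\epsilon\quad\text{on }\mathbb R^{n+1}. \tag{5}$$

We return a point $\hat\theta$ that minimizes $\hat\psi$ within a factor $1+\eta$, together with $\hat\gamma=\hat\psi(\hat\theta)/(1-2\eta)$.

It remains to find that point. Put $L=[V_1\ \cdots\ V_q\ v]$. By Lemma 1(b), the triangle inequality and (5), the function $\hat\psi$ lies between $\|L\|_F/K'$ and $K'\|L\|_F$. Here $\|\cdot\|_F$ is the Frobenius norm, and $K'$ is polynomial in $M,q,1/\epsilon$. Find by least squares a minimizer $\theta_0$ of $\|L(\theta)\|_F$, with value $f_0$. If $f_0=0$, it is optimal.

Otherwise measure distances by $\|L(\theta)-L(\theta')\|_F$, discarding null directions. In this Euclidean metric, $\hat\psi$ is $K'$-Lipschitz and has a minimizer within distance $K'^2f_0$ of $\theta_0$. Its minimum is at least $f_0/K'$. The ellipsoid method [8, Section 4.3] thus reaches the required accuracy with a number of evaluations of $\hat\psi$ polynomial in $n$ and $\ln(K'/\eta)$. □

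### 3.2. Optimality of the exponent

**Theorem 2.** *Fix $s$ and $0<\eta\le(40s)^{-2}$. Suppose that a randomized algorithm, on every instance with $n=1$, returns with probability at least $2/3$ a point satisfying $\psi(\hat\theta)\le(1+\eta)\inf_\theta\psi(\theta)$. For all sufficiently large $q$, it needs at least $q^{c\eta^{-s/2}}$ norm evaluations in the worst case. This holds with $m=2qs$ and $M$ polynomial in $q$.* ◁

**Proof.** *Step 1: many separated laws.* Put

$$k=\lfloor1/(40s\sqrt\eta)\rfloor,\qquad\tau=1/(2k),\qquad H=\lfloor(\log_4q)/8\rfloor,\qquad r_j=4^j\sqrt s.$$

Let $P=\{1,1+2\tau,\dots,2-2\tau\}^s$, a set of $k^s$ points. Given bits $\omega_{jp}$, for $1\le j\le H$ and $p\in P$, place mass $1/(8sHk^sr_j^2)$ at each of the two points

$$\pm r_j(p+\tau\omega_{jp}e_1),$$

where $e_1$ is the first coordinate vector. These atoms have total mass $1-w\le1/2$, and their second moment matrix $\Sigma$ has trace at most one. Distribute the remaining mass $w$ according to the law of $(I-\Sigma)^{1/2}\sigma/\sqrt w$, with $\sigma$ a vector of independent random signs. These last atoms have length at most $\sqrt{2s}$. We obtain a symmetric law $G_\omega$ with covariance $I$.

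If $\omega_{jp}\ne\omega'_{jp}$, the two corresponding atoms of $G_\omega$ are at distance at least $\tau r_j$ from the support of $G_{\omega'}$. Hence, if the two strings differ in at least a quarter of their bits,

$$W_2^2(G_\omega,G_{\omega'})\ge\frac{\tau^2}{16s}\ge25s\eta. \tag{6}$$

A Hamming ball of relative radius $1/4$ contains at most a fraction $\exp(-Hk^s/8)$ of all strings. Greedy selection therefore gives a family $\mathcal G$ of at least $\exp(Hk^s/8)$ laws that satisfy (6) pairwise.

*Step 2: a norm for each law.* For $x=(x_1,\dots,x_q)\in(\mathbb R^s)^q$, let $F_x$ be the empirical law of its blocks, and let $N_0(x)=\|x\|_2/\sqrt{qs}$. For $G\in\mathcal G$ define

$$\ell_G(x)\doteq\frac1s\max\mathrm E\{x_U^\top Y\},\qquad N_G(x)\doteq\max\{N_0(x),(1+3\eta)\ell_G(x)\}.$$

The first maximum ranges over couplings of a uniform index $U\in\{1,\dots,q\}$ with a vector $Y$ of law $G$. Since $G$ is symmetric, $\ell_G$ is a seminorm, and so $N_G$ is a norm. Moreover,

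$$\ell_G\le N_0,\qquad W_2^2(F_x,G)=s\big(N_0(x)^2+1-2\ell_G(x)\big). \tag{7}$$

If $N_0(x)=1$ and $N_G(x)\ne1$, then $W_2^2(F_x,G)<6s\eta$. By (6) and homogeneity, each $x$ satisfies $N_G(x)\ne N_0(x)$ for at most one $G\in\mathcal G$.

For fixed $s,\eta$, each $G$ has $O(\ln q)$ atoms, and its support has diameter $O(q^{1/8})$. If $\delta$ has i.i.d. blocks of law $G$, the expected total variation distance between $F_\delta$ and $G$ is $O(\sqrt{(\ln q)/q})$. Thus $\mathrm EW_2^2(F_\delta,G)=o(1)$. By (7), uniformly in $G$,

$$\mathrm EN_0(\delta)\ge\mathrm E\ell_G(\delta)=1-o(1). \tag{8}$$

*Step 3: the estimation problem.* Let the residual vector be $(\theta\delta,(1-\theta)\delta)$. Under the norm $N_G(x)+N_0(y)$ we have $\psi(0)\le1$, whereas (8) gives

$$\psi(\theta)\ge(1-o(1))(1+3\eta|\theta|).$$

For large $q$, a correct output must therefore satisfy $|\hat\theta|<1/2$. Under the norm $N_0(x)+N_G(y)$, it must instead satisfy $|1-\hat\theta|<1/2$.

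Run an algorithm with a budget of $T$ evaluations on the norm $N_0(x)+N_0(y)$. One of these two disjoint conditions has probability at most $1/2$, say the first. Each evaluation detects at most one $G$. So, for some $G$, replacing $N_0(x)$ by $N_G(x)$ changes the run with probability at most $T/|\mathcal G|$. Correctness requires $2/3\le1/2+T/|\mathcal G|$, that is, $T\ge|\mathcal G|/6$. This gives the stated bound. □

### 3.3. Other information on the error law

The available information may concern higher moments, support, unimodality, or distance from a nominal law. For scalar errors with known mean, one reduction covers all of these cases.

Let $s=1$. Let $\mathcal A$ be any nonempty family of centered laws with $\sup_{X\in\mathcal A}\mathrm E|X|<\infty$, and put $\psi_{\mathcal A}=\sup_{X\in\mathcal A}\mathrm ER_X$. For a centered $X$ with nonincreasing quantile function $Q_X$, define

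$$\Lambda_X(u)\doteq\int_0^uQ_X(t)\,dt=\inf_{\alpha\in\mathbb R}\{u\alpha+\mathrm E(X-\alpha)_+\}. \tag{9}$$

This function is concave and nonnegative on $[0,1]$, and it vanishes at both ends. The inequality $\Lambda_Y\le\Lambda_X$ is equivalent to $\mathrm Ef(Y)\le\mathrm Ef(X)$ for all convex $f$ [17, Section 3.A]. Replacing one error at a time, we see that it implies $\mathrm ER_Y\le\mathrm ER_X$.

For a nonzero, centered, finitely supported $Y$, define

$$a_Y\doteq\sup_{X\in\mathcal A}\ \min_u\frac{\Lambda_X(u)}{\Lambda_Y(u)}, \tag{10}$$

where $u$ ranges over the breakpoints of $\Lambda_Y$ in $(0,1)$.

**Theorem 3.** *Let $s=1$ and $\eta\in(0,1/2]$. There is a list $\mathcal M$ of at most $(q/\eta)^{C/\sqrt\eta}$ centered, finitely supported laws, depending only on $q$ and $\eta$, such that*

$$(1-\eta)\psi_{\mathcal A}(\theta)\le\max_{Y\in\mathcal M}\mathrm ER_{a_YY}\le\psi_{\mathcal A}(\theta)$$

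*for every family $\mathcal A$ as above, every norm, all data and every $\theta$.* ◁

**Proof.** If $0\le a<a_Y$, some $X\in\mathcal A$ satisfies $a\Lambda_Y\le\Lambda_X$ at the breakpoints, and hence everywhere by concavity. Letting $a\uparrow a_Y$ proves the right inequality. For $a_Y=0$ it is Jensen's inequality.

*Step 1: averaging the extreme tails.* Let $H$ be the least integer with $u_0\doteq2^{-H}\le\eta/(12q)$. Given a nonzero centered $X$, obtain $X'$ by replacing $Q_X$ with its average on each of $[0,u_0]$ and $[1-u_0,1]$. Then $\Lambda_{X'}$ equals $\Lambda_X$ on $[u_0,1-u_0]$ and is linear on the two end intervals. Since $\mathrm E|X|=2\max\Lambda_X$, concavity gives $\mathrm E|X'|\ge(1-u_0)\mathrm E|X|$.

Replace $X_i$ by $X'_i$, one index at a time. At step $i$, let $W$ be the current residual vector without its $i$-th error term. Jensen's inequality gives $\mathrm E\|W\|\le\mathrm ER_X$ and

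$$\|V_i\|\,\mathrm E|X|\le\mathrm E\|v+V_iX_i\|+\|v\|\le2\,\mathrm ER_X.$$

The function $x\mapsto\mathrm E\|W+V_ix\|$ differs from $|x|\,\|V_i\|$ by at most $\mathrm E\|W\|$. Also, $X\ne X'$ with probability at most $2u_0$. The step therefore decreases the expected residual by at most

$$\|V_i\|(\mathrm E|X|-\mathrm E|X'|)+4u_0\mathrm E\|W\|\le6u_0\mathrm ER_X.$$

Summing over $i$ yields

$$\mathrm ER_{X'}\ge(1-\eta/2)\,\mathrm ER_X. \tag{11}$$

*Step 2: constructing the list.* Put $a=\Lambda_X(1/2)>0$ and $\Lambda=\Lambda_X/a$. For $u\le1/2$, concavity and nonnegativity imply $|\Lambda'(u)|\le\Lambda(u)/u$ almost everywhere. The integers $d_j=\lfloor\log_2\Lambda(2^{-j})\rfloor$ therefore satisfy $d_1=0$ and $|d_{j+1}-d_j|\le1$. Each function

$$f_j(t)=2^{-d_j}\Lambda(2^{-j}t),\qquad t\in[1/2,1],\quad1\le j<H,$$

is concave and $8$-Lipschitz, with values in $[1/2,4]$.

Take a net of radius $c\eta$ for this class of functions from Theorem 8. Approximate its members by piecewise linear functions and shift them down. This gives a set $\mathcal N$ of at most $\exp(C/\sqrt\eta)$ positive piecewise linear functions such that every $f$ in the class satisfies $\phi\le f\le(1+\eta/4)\phi$ for some $\phi\in\mathcal N$.

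Describe $\Lambda$ by the integers $d_j$ and one such $\phi$ for each $f_j$, and do the same for $u\mapsto\Lambda(1-u)$. There are at most $(3|\mathcal N|)^{2H}$ possible descriptions. For each description, undo the rescalings and take the least nonnegative concave function on $[0,1]$ that dominates the resulting pieces. This function is $\Lambda_Y$ for a centered, finitely supported $Y$. These laws form $\mathcal M$, which has the stated size.

*Step 3: comparison.* For the law $Y$ associated with $X$, the construction gives

$$a\Lambda_Y\le\Lambda_{X'}\le(1+\eta/4)\,a\Lambda_Y.$$

Since $R_{tZ}\le tR_Z+(t-1)\|v\|$ for $t\ge1$, we obtain $\mathrm ER_{X'}\le(1+\eta/2)\mathrm ER_{aY}$. Together with (11), this gives $\mathrm ER_{aY}\ge(1-\eta)\mathrm ER_X$.

If $X\in\mathcal A$, then $a\le a_Y$, because $a\Lambda_Y\le\Lambda_X$. Hence $\mathrm ER_{a_YY}\ge\mathrm ER_{aY}$. The case $X=0$ follows from Jensen's inequality. Taking the supremum over $X$ completes the proof. □

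**Remark 2.** Problem (10) concerns a single scalar random variable and involves neither the norm nor the data. By (9), its objective is concave in the law of $X$. It is thus a convex optimization problem whenever $\mathcal A$ is convex.

For fixed $\eta$, the set $\mathcal N$ is independent of $q$, so $\mathcal M$ can be enumerated in polynomial time. Its members satisfy $|Y|\le\mathrm E|Y|/(2u_0)$, and therefore $R_{a_YY}\le(1+q/u_0)\psi_{\mathcal A}$. Once the numbers $a_Y$ are known, the sampling argument of Corollary 1 applies and gives a program of the form (4), of polynomial size. ◁

## 4. Guaranteed residual-at-risk minimization

### 4.1. An upper bound with limiting factor two

For a single distribution, the ratio of conditional value at risk to value at risk is unbounded. We show that the ratio of their worst cases is bounded. The idea is to convert a law that causes rare, very large residuals into another admissible law that causes more frequent, moderately large ones.

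Fix $\epsilon\in(0,1/2)$, and let $z_\epsilon>0$ be the $(1-\epsilon)$-quantile of the standard normal law. Fix $\theta$ and $\gamma>\gamma_\epsilon(\theta)$. Since $X=0$ is admissible, $\|v\|<\gamma$. The convex body $\mathcal K=\{x:\|v+x\|\le\gamma\}$ thus contains the origin in its interior. Denote its polar by $\mathcal K^\circ$ and its gauge by

$$g(x)\doteq\inf\{t>0:x\in t\mathcal K\}=\max_{y\in\mathcal K^\circ}y^\top x.$$

By Lemma 1(a),

$$\mathrm{Prob}\{g(S_X)>1\}\le\epsilon\quad\text{for every admissible }X. \tag{12}$$

Taking $X$ standard normal in (12) gives

$$\sum_{i=1}^q\|V_i^\top y\|_2^2\le z_\epsilon^{-2}\qquad(y\in\mathcal K^\circ). \tag{13}$$

**Lemma 3.** *Let $\zeta\in(0,1/2]$ and $h=\sqrt{3s}/(\zeta z_\epsilon)$. For every admissible $X$ and every real $k\ge1$,*

$$\mathrm{Prob}\left\{g(S_X)>\frac{k^{1/2}+hk^{3/4}}{\sqrt{1-\zeta}}\right\}\le\frac{\epsilon}{k(1-\epsilon-\zeta)^2}.\quad◁ \tag{14}$$

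**Proof.** *Step 1: a new error law.* Put $\pi=\zeta/k$. Split the law of $X$ into the fraction $\pi$ on which $\|X\|_2$ is largest and the remainder, breaking ties at random. We may then write $X=(1-\xi)B+\xi J$, where $\xi$ is Bernoulli with mean $\pi$ and $\xi,B,J$ are independent. By the choice of the split,

$$\|B\|_2^2\le s/\pi,\qquad\mathrm E\|B\|_2^2\le s.$$

With $\Delta=\mathrm EJ-\mathrm EB$, the condition $\mathrm EX=0$ gives

$$X=(1-\xi)(B-\mathrm EB)+\xi(J-\mathrm EJ)+(\xi-\pi)\Delta. \tag{15}$$

Realize $\xi$ as the product of a Bernoulli variable $\xi'$ of mean $\zeta$ and an independent Bernoulli variable of mean $1/k$. Let $B'$ equal $B$ with probability $k^{-1/2}$, and otherwise let it be an independent copy of $B$. Take $(B,B')$, $(\xi,\xi')$ and $J$ independent. Define the centered vector

$$X'\doteq\sqrt{\frac{1-\zeta}k}\left[\sqrt k\,(B'-\mathrm EB)+\xi'(J-\mathrm EJ)+\frac{1-\pi}{1-\zeta}(\xi'-\zeta)\Delta\right]. \tag{16}$$

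The three terms in (15) are uncorrelated, as are those in (16). Therefore

$$\begin{aligned}\operatorname{var}X&=(1-\pi)\operatorname{var}B+\pi\operatorname{var}J+\pi(1-\pi)\Delta\Delta^\top,\\ \operatorname{var}X'&=(1-\zeta)\operatorname{var}B+(1-\zeta)\pi\operatorname{var}J+\pi(1-\pi)^2\Delta\Delta^\top.\end{aligned}$$

Since $\pi\le\zeta$, the vector $X'$ is admissible.

*Step 2: conditional moments.* We have $\mathrm E\{\xi'-\zeta\mid\xi\}=(1-\zeta)(\xi-\pi)/(1-\pi)$. Given $(\xi,X)$, the conditional means of the three terms inside the brackets in (16) are thus the three terms of (15). Hence

$$\mathrm E\{X'\mid\xi,X\}=\sqrt{(1-\zeta)/k}\;X. \tag{17}$$

The first term of $X'$ is conditionally independent of the other two. Its conditional covariance is at most $(k^{-1/2}s/\pi+s)I$. The sum of the other two terms is conditionally constant when $\xi=1$. When $\xi=0$, its conditional covariance is at most $I/(1-\pi)\preceq2I$. It follows that

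$$\operatorname{var}\{X'\mid\xi,X\}\preceq\frac{3s\sqrt k}{\zeta}\,I. \tag{18}$$

*Step 3: maximal correlation.* We use the maximal correlation $\varrho$ defined in Appendix B. The resampling rule gives $\varrho(B,B')\le k^{-1/2}$.

Put $U=(\xi,\xi J)$ and $U'=(\xi',\xi'J)$. An independent coin sets $U=U'$ with probability $1/k$, and sets $U=0$ otherwise. For every square-integrable $f$,

$$\operatorname{var}\mathrm E\{f(U)\mid U'\}=k^{-2}\operatorname{var}f(U')\le k^{-1}\operatorname{var}f(U),$$

where the inequality follows by conditioning on the coin. So $\varrho(U,U')\le k^{-1/2}$.

Take $q$ independent copies of the construction, and let $\mathcal F$ be generated by all the pairs $(\xi_i,X_i)$. The pair $(\xi,X)$ is a function of $(B,U)$, and $X'$ is a function of $(B',U')$. By Theorem 7 and (12), the random variable

$$p\doteq\mathrm{Prob}\{g(S_{X'})>1\mid\mathcal F\}$$

has mean at most $\epsilon$ and variance at most $\epsilon/k$.

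*Step 4: conclusion.* Condition on $\mathcal F$, and suppose that the event in (14) occurs. Choose $y\in\mathcal K^\circ$ with $y^\top S_X=g(S_X)$. By (17), the conditional mean of $y^\top S_{X'}$ exceeds $1+hk^{1/4}$. The $X'_i$ are conditionally independent, so (13) and (18) bound its conditional variance by

$$\frac{3s\sqrt k}{\zeta z_\epsilon^2}=\zeta\,(hk^{1/4})^2.$$

Since $g(S_{X'})\ge y^\top S_{X'}$, Chebyshev's inequality gives $p\ge1-\zeta$. A second application of Chebyshev's inequality, this time to $p$, proves (14). □

Define

$$\kappa(\epsilon)\doteq\min_{0<\zeta\le1/2}\frac{2+7\sqrt s/(\zeta z_\epsilon)}{(1-\epsilon-\zeta)^2}.$$

For small $\epsilon$, the choice $\zeta=z_\epsilon^{-1/2}$ shows that $\kappa(\epsilon)=2+O((\ln(1/\epsilon))^{-1/4})$.

**Theorem 4** (*Residual-at-risk estimation*). *Let $0<\epsilon<1/2$. For every norm, all data and every $\theta$,*

$$\gamma_\epsilon(\theta)\le\psi_\epsilon(\theta)\le\kappa(\epsilon)\,\gamma_\epsilon(\theta). \tag{19}$$

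*Consequently, with probability at least $1-\beta$, the output of Corollary 1 satisfies*

$$\gamma_\epsilon(\hat\theta)\le\hat\gamma\le(1+\eta)\,\kappa(\epsilon)\inf_\theta\gamma_\epsilon(\theta).\quad◁$$

**Proof.** Only the right inequality in (19) needs proof. Keep $\gamma>\gamma_\epsilon(\theta)$ and $g$ as above.

Suppose that $a=g(x)>1$, and put $a'=g(-x)>0$. Both $v+x/a$ and $v-x/a'$ have norm $\gamma$. Thus $(1/a+1/a')\|x\|\le2\gamma$, which implies $\|x\|\le\gamma\sqrt{aa'}$. Also, $\|v+x\|\le\gamma+(1-1/a)\|x\|$. For any $X\sim(0,I)$ we conclude that

$$(R_X-\gamma)_+\le\gamma\,\varphi(g(S_X))\,g(-S_X)^{1/2}, \tag{20}$$

where $\varphi(a)=a^{1/2}-a^{-1/2}$ for $a>1$ and $\varphi(a)=0$ otherwise.

For $0<u\le\epsilon$, apply Lemma 3 to $X$ and to $-X$, with $k=\epsilon/(u(1-\epsilon-\zeta)^2)$. Both $\mathrm{VaR}_u(g(S_X))$ and $\mathrm{VaR}_u(g(-S_X))$ are then at most

$$Q(u)\doteq\frac{(\epsilon/u)^{1/2}+h(\epsilon/u)^{3/4}}{(1-\epsilon-\zeta)^2}.$$

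By (12), $\varphi(g(S_X))$ is nonzero with probability at most $\epsilon$. The Hardy–Littlewood rearrangement inequality states that $\mathrm E\{ZZ'\}\le\int_0^1\mathrm{VaR}_u(Z)\mathrm{VaR}_u(Z')\,du$ for nonnegative $Z,Z'$. Applied to (20), it gives

$$\mathrm E(R_X-\gamma)_+\le\gamma\int_0^\epsilon\varphi(Q(u))\,Q(u)^{1/2}\,du=\gamma\int_0^\epsilon(Q(u)-1)\,du.$$

Taking $\alpha=\gamma$ in (1), we obtain

$$\mathrm{CVaR}_\epsilon(R_X)\le\frac\gamma\epsilon\int_0^\epsilon Q(u)\,du=\gamma\,\frac{2+4h}{(1-\epsilon-\zeta)^2}.$$

Finally, use $4\sqrt3<7$, take the supremum over $X$, minimize over $\zeta$, and let $\gamma\downarrow\gamma_\epsilon(\theta)$. □

For a given $\theta$, the residual at risk can be determined as accurately as desired, if a small relative change in the risk level is allowed.

**Corollary 2** (*Evaluation*). *Let $0<\epsilon<1/2$ and $0<\eta\le1/2$. Put $\mathcal L=\mathcal L(\lambda,\tau)$ with $\lambda=\epsilon\eta^2/(2q\kappa(\epsilon))$ and $\tau=\eta^2/(4\kappa(\epsilon))$. Then*

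$$(1-\eta)\gamma_\epsilon(\theta)\le\max_{Y\in\mathcal L}\mathrm{VaR}_{(1-\eta)\epsilon}(R_Y)\le\gamma_{(1-\eta)\epsilon}(\theta).\quad◁$$

**Proof.** Given $X\sim(0,I)$, take $Y$ from Lemma 2 and put $D=\|S_X-S_Y\|$. By (3), Lemma 1(c) and (19),

$$\mathrm{CVaR}_\epsilon(D)\le(q\lambda/\epsilon+2\tau)\psi_\epsilon\le\eta^2\gamma_\epsilon.$$

The integral formula in (1) then gives $\mathrm{VaR}_{\eta\epsilon}(D)\le\eta\gamma_\epsilon$. By a union bound,

$$\mathrm{VaR}_\epsilon(R_X)\le\mathrm{VaR}_{(1-\eta)\epsilon}(R_Y)+\eta\gamma_\epsilon.$$

Taking the supremum over $X$ proves the left inequality. The right one holds because $Y\sim(0,I)$. □

For fixed $s,\epsilon,\eta$ this list has polynomial length, and each quantile can be estimated by simulation.

### 4.2. Optimality of the factor two

Minimization over $\theta$ admits no comparable scheme.

**Theorem 5.** *Fix $s$, $\epsilon\in(0,1/2)$ and $1\le\rho<2\sqrt{1-\epsilon}$. Suppose that a randomized algorithm, on every instance, returns with probability at least $2/3$ a point satisfying $\gamma_\epsilon(\hat\theta)\le\rho\inf_\theta\gamma_\epsilon(\theta)$. Then it needs $e^{\Omega(q)}$ norm evaluations in the worst case. This holds with $n=q$, $m=2q$ and $M$ polynomial in $q$.* ◁

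**Proof.** The instance uses only one coordinate of each error, so we may take $s=1$. Fix a small $\tau\in(0,1/4)$ and put $a=1/(1+\sqrt{1-\tau})$. Let $w_1,\dots,w_q$ be independent copies of $w=\min\{1/\tau,a/\sqrt U\}$, with $U$ uniform on $(0,1)$. Then

$$\mathrm Ew=2a-a^2\tau=1,\qquad\mathrm{Prob}\{w>t\}\le a^2/t^2.$$

Put $d=(w_i-1)_{i\le q}$ and $r=\tau\sqrt q$. Let $N_d$ be the norm whose unit ball is the convex hull of $\{y:\|y\|_2\le r\}$ and the points $\pm d$. If $y\ne0$ satisfies

$$|d^\top y|\le r\|y\|_2, \tag{21}$$

then the linear functional $y/(r\|y\|_2)$ is at most one on that ball. Hence (21) implies $N_d(y)=\|y\|_2/r$. By Hoeffding's inequality, a fixed $y$ violates (21) with probability at most $2e^{-2\tau^4q}$.

Set $\gamma_0=(a+\tau)\sqrt{q/\epsilon}$. Take as residual vector and norm

$$\big(((1+\theta_i)\delta_i)_{i\le q},\ \theta\big),\qquad\|(x,y)\|=\max\{\|x\|_\infty,\ \gamma_0N_d(y)\}.$$

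*The point $d$ has a small residual at risk.* The $w_i$ are bounded. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ we therefore have

$$\#\{i:w_i>t\}\le q(a+\tau)^2/t^2\quad\text{for all }t>0.$$

Fix weights with this property. For every $X\sim(0,1)$,

$$\mathrm{Prob}\{\max_iw_i|X_i|>\gamma_0\}\le\mathrm E\,\#\{i:w_i|X|>\gamma_0\}\le\frac{q(a+\tau)^2}{\gamma_0^2}=\epsilon.$$

Since $N_d(d)\le1$, it follows that $\gamma_\epsilon(d)\le\gamma_0$.

*Points satisfying (21) have a large residual at risk.* Let $\theta$ satisfy (21). If $\|\theta\|_2\ge2r$, the residual is always at least $2\gamma_0$. Otherwise, at least $(1-4\tau)q$ indices have $|\theta_i|\le\sqrt\tau$. For large $q$ put

$$p=\frac{\epsilon}{(1-\epsilon)(1-4\tau)q}\le1.$$

Let $X$ take each of the values $\pm p^{-1/2}$ with probability $p/2$, and let it be zero otherwise. The error is nonzero at one or more of these indices with probability at least $1-e^{-\epsilon/(1-\epsilon)}>\epsilon$. Hence

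$$\gamma_\epsilon(\theta)\ge\frac{1-\sqrt\tau}{\sqrt p}=\gamma_0\,\frac{(1-\sqrt\tau)\sqrt{(1-\epsilon)(1-4\tau)}}{a+\tau}.$$

The last fraction tends to $2\sqrt{1-\epsilon}$ as $\tau\to0$. Choose $\tau$ so that it exceeds $\rho$. Then every $\theta$ satisfying (21) has $\gamma_\epsilon(\theta)>\rho\gamma_0$.

*The algorithm does not find $d$.* Run an algorithm with at most $e^{\tau^4q}$ evaluations, answering with $\|y\|_2/r$ in place of $N_d(y)$. Its queries and output are independent of $d$. With probability $1-o(1)$, the second components of all queries and the output satisfy (21). The run then coincides with the run on the true norm. The algorithm thus fails with probability $1-o(1)$ for random $d$, and hence also for some fixed $d$. □

Taking $\eta=\epsilon$ in Theorem 4 gives polynomial cost for each fixed $\epsilon$. Together with Theorem 5, this shows that the best factor attainable with polynomially many evaluations tends to $2$ as $\epsilon\to0$.

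## 5. Examples

The impulse response problem in [5] has $s=1$ if all input and output errors are i.i.d. Taking $s=2$ allows simultaneous input and output errors to have different laws and to depend on each other. The following examples show how much the i.i.d. model can differ from its alternatives. In all of them $s=1$ and $v=0$, and we write $V=[V_1\ \cdots\ V_q]$.

### 5.1. Worst-case expected residual

Use the $\ell_\infty$ norm and let $V=\mathcal H/\sqrt q$, where $\mathcal H$ is a Hadamard matrix of order $q$. A uniformly chosen row of $\mathcal H$, multiplied by a random sign, has mean zero and covariance $I$. Used as the error vector, it always produces the residual $\sqrt q$. For i.i.d. errors, symmetrization and the usual maximal inequality for sums of random signs give

$$\psi\le2\sqrt{2\ln(2q)}.$$

Assuming normal errors can be misleading in the opposite direction. For $V=I$ and the same norm, the normal law gives an expected residual of at most $\sqrt{2\ln(2q)}$. The law with mass $1/(2q)$ at each of $\pm\sqrt q$, and the rest at zero, gives at least $(1-1/e)\sqrt q$.

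### 5.2. Guaranteed residual at risk

Use the $\ell_1$ norm and $V=I$. Let $\delta=\xi\sigma/\sqrt p$, where $\sigma$ is a vector of independent random signs and $\xi$ is one independent Bernoulli variable of mean $p>\epsilon$. This vector has mean zero and covariance $I$. Letting $p\downarrow\epsilon$ shows that, under arbitrary dependence, the worst-case residual at risk is at least $q/\sqrt\epsilon$.

For i.i.d. errors, the mean and the variance of $\|\delta\|_1$ are both at most $q$. Hence

$$\gamma_\epsilon\le q+\sqrt{q/\epsilon}.$$

With $q=10^4$ and $\epsilon=10^{-4}$, the two levels differ by a factor of at least $50$.

## 6. Conclusions

For i.i.d. errors of fixed dimension with known mean and covariance, a polynomially long list of laws captures the worst-case expected residual in every norm, to any fixed accuracy. This gives an approximation scheme whose exponent has the optimal order in the oracle model. The residual at risk behaves differently: it can be minimized within a constant factor, and the best such factor in that model tends to two for small risk levels.

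The lists are long, and the bound $\kappa(\epsilon)$ is crude at moderate risk levels. The results therefore determine computational complexity and do not yet provide a practical solver. We have not determined the best factor for each fixed $\epsilon$, or whether much shorter lists suffice for the $\ell_1$ and $\ell_2$ norms.

## Appendix A. Proof of Lemma 2

*Step 1: passage to a bounded grid.* Put $h=1/\lceil6s/\lambda\rceil$. Given $X\sim(0,I)$, let $X^{(1)}$ be $X\mathbf 1\{\|X\|_2\le1/h\}$ minus its mean. Then

$$\operatorname{var}X^{(1)}\preceq I,\qquad\mathrm E\|X-X^{(1)}\|_2\le2sh,\qquad\|X^{(1)}\|_2\le1/h+sh.$$

The matrix $\Gamma=(1-h^2)I-(1-h)^2\operatorname{var}X^{(1)}$ satisfies $0\preceq\Gamma\preceq I$. With $\xi$ and $\sigma$ as in the proof of Lemma 1(a), put

$$X^{(2)}=(1-h)X^{(1)}+\xi\,\Gamma^{1/2}\sigma/h.$$

This vector is centered, has covariance $(1-h^2)I$, and satisfies $\mathrm E\|X^{(2)}-X^{(1)}\|_2\le2h\sqrt s$.

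Given $X^{(2)}$, round its coordinates independently and without bias to neighboring points of $h\mathbb Z$. This adds to the covariance a diagonal matrix with entries in $[0,h^2/4]$. Then add to each coordinate an independent symmetric variable with values in $\{0,\pm h\}$, chosen to bring the variance of that coordinate to one. The resulting vector $\tilde X\sim(0,I)$ satisfies

$$\mathrm E\|X-\tilde X\|_2\le6sh\le\lambda,\qquad\|\tilde X\|_2\le5s/h.$$

Let $H$ be the least integer with $2^H>5s/h$. The law of $\tilde X$ belongs to the polytope $\Pi$ of laws on $h\mathbb Z^s\cap(-2^H,2^H]^s$ with mean zero and covariance $I$. All laws in $\Pi$ satisfy (b). It remains to construct a $\tau$-net of $\Pi$ in $W_2$.

*Step 2: counting classes.* Use the sets $B_j$ and partitions $\mathcal P_l$ of Theorem 6. Every $\mu\in\Pi$ satisfies

$$\sum_{j=0}^H4^j\mu(B_j)\le1+4s. \tag{22}$$

Fix an integer $D\ge0$. For $0\le j\le H$ and $0\le l\le D$, put $w_{jl}=(H+1)4^j2^{ls}8^{D-l}$. Associate with $\mu$ the integers

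$$k_{jlF}=\lfloor w_{jl}\,\mu(2^jF\cap B_j)\rfloor,\qquad F\in\mathcal P_l.$$

At level $l$ there are $K_l=(H+1)2^{ls}$ of them. By (22), their sum is at most $(1+4s)8^{D-l}K_l$.

For integer $a\ge1$, the number of nonnegative integer $K$-tuples with sum at most $aK$ is $\binom{(a+1)K}{K}\le(e(a+1))^K$. The logarithm of the number of arrays obeying our bounds is therefore at most

$$(H+1)\sum_{l=0}^D2^{ls}\ln\Big(e\big(1+(1+4s)8^{D-l}\big)\Big)\le C(H+1)2^{Ds}. \tag{23}$$

For each such array, use linear programming to find a law $\nu\in\Pi$ satisfying

$$k_{jlF}\le w_{jl}\,\nu(2^jF\cap B_j)\le k_{jlF}+1\quad\text{for all }j,l,F,$$

if one exists. The laws found in this way form $\mathcal L$.

*Step 3: accuracy and cost.* Let $\mu\in\Pi$. The program for its array is feasible, since $\mu$ solves it. Let $\nu\in\mathcal L$ be the chosen solution.

In the sum of Theorem 6, a level $l\le D$ contributes at most

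$$\sum_{j=0}^H4^{j-l}\,2^{ls}/w_{jl}=4^{-D}2^{l-D}.$$

By (22), a level $l>D$ contributes at most $2(1+4s)4^{-l}$. Hence $W_2^2(\mu,\nu)\le C4^{-D}$. We can choose $D$ so that this is at most $\tau^2$ and $2^D\le C/\tau$. This proves (c).

Since $H+1\le C\ln(1/\lambda)$, inequality (23) bounds the number of arrays by $\lambda^{-C\tau^{-s}}$. Each linear program has rational data and size polynomial in $\lambda^{-s}$ and $\tau^{-s}$. This proves (a). □

## Appendix B. Quoted results

**Theorem 6** (*Dyadic transport bound; [6, Lemmas 5 and 6]*). *Let $B_0=(-1,1]^s$, and let $B_j=2^jB_0\setminus2^{j-1}B_0$ for $j\ge1$. Let $\mathcal P_l$ be the partition of $B_0$ into $2^{ls}$ congruent half-open cubes. For probability laws $\mu,\nu$ on $\mathbb R^s$,*

$$W_2^2(\mu,\nu)\le C\sum_{j,l\ge0}4^{j-l}\sum_{F\in\mathcal P_l}\big|\mu(2^jF\cap B_j)-\nu(2^jF\cap B_j)\big|.\quad◁$$

The *maximal correlation* $\varrho(U,U')$ is the least $\varrho\ge0$ such that $\operatorname{var}\mathrm E\{f(U)\mid U'\}\le\varrho^2\operatorname{var}f(U)$ for all square-integrable real $f$. It is symmetric in $U,U'$, and it does not increase when either argument is replaced by a function of itself.

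**Theorem 7** (*Tensorization; [18]*). *If the pairs $(U_1,U'_1),\dots,(U_r,U'_r)$ are independent, then*

$$\varrho\big((U_1,\dots,U_r),(U'_1,\dots,U'_r)\big)=\max_i\varrho(U_i,U'_i).\quad◁$$

**Theorem 8** (*Entropy of concave functions; [4]*). *Consider the concave functions on a fixed compact interval, with a fixed uniform bound and a fixed Lipschitz constant. For $0<t\le1$, this class has a $t$-net in the uniform norm with at most $\exp(O(t^{-1/2}))$ elements.* ◁
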